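# Volumetric Barrier Decomposition for Stochastic Quadratic Programming in Õ(√n) Rounds, where n is the First-Stage Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known iteration bounds for barrier decomposition of two-stage stochastic quadratic programs grow polynomially with the number of scenarios and with the size of each recourse problem. We give a deterministic decomposition algorithm in which both enter only logarithmically. Let the program be convex, with $n$ first-stage variables, $m$ constraints in all, and a constraint matrix of full column rank. From any strictly feasible point, the algorithm finds a feasible $\epsilon$-optimal solution in $O(\sqrt n\,\ln^5 m\,\ln(mRM/\epsilon))$ rounds, where $R$ and $M$ measure the quality of the starting point. In a round, each scenario solves one explicit smooth convex program, which we assume is done exactly, and returns $n+n^2$ numbers. The main tool is a volumetric barrier for a projection of a polyhedron. Its gradient parameter is $n+1$, however many variables are projected out.

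**AMS Subject Classifications:** 90C15, 90C20, 90C25, 90C51

**Keywords:** Quadratic Programming, Stochastic Programming, Volumetric Barrier, Decomposition, Affine Decision Rules

## 1 Introduction

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and we put $\|(h,D)\|^2:=\|h\|^2+\|D\|^2$ for a pair. For a square matrix $U$, let $\operatorname{sym}U:=(U+U^T)/2$. The relations $U\succeq0$ and $U\succ0$ mean that $U$ is symmetric and positive semidefinite or positive definite, respectively. For a differentiable function $\phi$, let
$$\mathcal B_\phi(\xi',\xi):=\phi(\xi')-\phi(\xi)-\langle\nabla\phi(\xi),\xi'-\xi\rangle .$$

A two-stage stochastic quadratic program (SQP) with $K$ scenarios of probabilities $\pi_1,\dots,\pi_K$ has the form
$$
\begin{array}{ll}
\text{minimize}& f(z):=\tfrac12x^TCx+c^Tx+\displaystyle\sum_{k=1}^K\pi_k\Big(\tfrac12(y^{(k)})^TH^{(k)}y^{(k)}+(d^{(k)})^Ty^{(k)}\Big)\\[2mm]
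\text{subject to}& Ax\ge b,\qquad T^{(k)}x+W^{(k)}y^{(k)}\ge b^{(k)},\quad k=1,\dots,K .
\end{array}\tag{1}
$$
Here $z=(x,y^{(1)},\dots,y^{(K)})$, with $x\in\mathbb R^n$ and $y^{(k)}\in\mathbb R^{n_2}$, and $C,H^{(k)}\succeq0$. There are $m_1$ first-stage constraints and $m_2$ constraints per scenario, so $m:=m_1+Km_2\ge2$ in all. Stochastic linear programs are the case $C=0$, $H^{(k)}=0$.

A decomposition algorithm works in *rounds*. In each round a master announces first-stage data, and every scenario solves a subproblem of its own and reports derivatives of the optimal value.

Zhao [15] and Cho [6] analysed decomposition with the logarithmic barrier for linear and quadratic programs, respectively. Their short-step methods take $O(\sqrt m)$ rounds per digit of accuracy. The volumetric barrier of Vaidya [12] is designed to trade the number of constraints for the dimension (see also [1]), and Ariyawansa and Zhu [2] applied it to (1). Their short-step bound is still proportional to $\sqrt K$ and polynomial in $n_2$ and $m_2$.

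The barrier of Lee and Sidford [8], recently given a matrix version by Song and Zhang [11], removes the number of constraints up to logarithms. On (1) it gives $\tilde O(\sqrt{n+Kn_2})$ iterations per digit, since every recourse variable counts towards the dimension.

Other methods depend only on $n$, but have other costs.

- Vaidya's cutting plane method [12], used with the cuts of the L-shaped method [13], needs order $n$ rounds per digit.
- The universal and entropic barriers [10, 4] of the projected problem have parameter $O(n)$, but they are defined by high-dimensional integrals.
- The randomized smoothing method of [5] needs $\tilde O(n^{1/3}\epsilon^{-2/3})$ rounds, which improves on cutting planes only at low accuracy.

The purpose of this paper is to obtain the square-root rate of barrier methods in terms of $n$ alone, with explicit subproblems. Our main result is Theorem 4. Under Assumptions 1 and 2 below, and with subproblems solved exactly as in [2], Problem (1) is solved to accuracy $\epsilon$ in
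$$O\big(\sqrt n\,\ln^5m\,\ln(mRM/\epsilon)\big)\ \text{ rounds.}$$
The algorithm is deterministic. It needs neither relatively complete recourse nor strict convexity. We know of no published decomposition bound that is sublinear in $n$ and polylogarithmic in $K$, $n_2$, $m_2$ and $1/\epsilon$. The bound counts rounds, not arithmetic operations, and each subproblem has $n+1$ times as many variables as the original recourse problem.

The barrier measures the volume of an ellipsoid of first-stage decisions on which the recourse follows an affine rule. Affine rules are a standard device of robust optimization [3], and Zhen and den Hertog [16] used them to inscribe ellipsoids in projections of polytopes. Maximal inscribed ellipsoids are studied in [7]. Softening their constraints by a $p$-th power with $p\approx\ln m$ follows [8, 9].

We add two ingredients. The first is a penalty that is homogeneous of degree two, in place of a scale-invariant one. It supplies curvature that survives minimization over any number of recourse variables. The second is a moving average of the slacks, which sets the scale this penalty needs.

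In §2 we define the barrier. In §3 we prove the estimates that take the place of self-concordance. The algorithm is stated in §4 and analysed in §5.

## 2 A Volumetric Barrier for the First Stage

### 2.1 Formulation

Write the constraints of (1) as $s_i(z):=a_i^Tz-\beta_i\ge0$ for $i=1,\dots,m$. Let $P$ be the feasible set, and let $\Pi$ be the matrix with $\Pi z=x$.

**Assumption 1.** The matrix with rows $a_i^T$ has full column rank. In particular $n\le m$.

**Assumption 2.** We are given $z^0$ with $s_i^0:=s_i(z^0)>0$ for all $i$, and numbers $R\ge1$ and $M>0$. Some optimal solution $z^{\rm opt}$ satisfies $f(z^0)-f(z^{\rm opt})\le M$ and $s_i(z^{\rm opt})\le Rs_i^0$ for all $i$.

The point $z^0$ need not be close to a central path.

We work with pairs $\xi=(z,Z)$, where $Z$ is a matrix with $n$ columns and row blocks $E=\Pi Z,\ Y^{(1)},\dots,Y^{(K)}$. The pair represents the rule that answers the decision $x+Eh$ with the recourse $y^{(k)}+Y^{(k)}h$. Under this rule the $i$-th slack is $s_i+v_i^Th$, where $s_i=s_i(z)$ and $v_i:=Z^Ta_i$.

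Fix an integer $p\ge4$, positive *scales* $r_1,\dots,r_m$, and a convex quadratic function $q$ with Hessian $Q$. Put
$$\hat q(\xi):=q(z)+\tfrac12\operatorname{tr}(Z^TQZ),\qquad \psi_i(\xi):=\frac{\|v_i\|^p}{p\,r_i^2\,s_i^{\,p-2}} .$$
On the set where all $s_i>0$ and $E$ is nonsingular, define
$$F(\xi):=\hat q(\xi)+\sum_{i=1}^m\psi_i(\xi)-\frac1m\sum_{i=1}^m\ln s_i-\ln|\det E| .\tag{2}$$
Every term is unchanged when $Z$ is multiplied on the right by an orthogonal matrix. We call this a *rotation*. Let $\Phi(x,E)$ be the infimum of $F$ over all the $y^{(k)}$ and $Y^{(k)}$.

The algorithm uses
$$q=tf+\kappa g,\qquad g(z):=\tfrac12\sum_{i=1}^m\big(s_i(z)/s_i^0-1\big)^2,\qquad t,\kappa>0 .\tag{3}$$
For this choice, $\Phi$ is the sum of explicit first-stage terms and the optimal values of $K$ separate problems. The $k$-th of them is
$$
\min_{y,Y}\ \ t\pi_k\Big(\tfrac12y^TH^{(k)}y+(d^{(k)})^Ty+\tfrac12\operatorname{tr}(Y^TH^{(k)}Y)\Big)+\sum_i\Big(\kappa\,\frac{(s_i-s_i^0)^2+\|v_i\|^2}{2(s_i^0)^2}+\psi_i-\frac{\ln s_i}{m}\Big).\tag{4}
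$$
The sum runs over the constraints of scenario $k$. The $s_i$ are the entries of $T^{(k)}x+W^{(k)}y-b^{(k)}$, and the $v_i^T$ are the rows of $T^{(k)}E+W^{(k)}Y$.

The next lemma gives the two properties for which $\psi_i$ was chosen. Primes mark quantities evaluated at $\xi'$. We write
$$w_i:=p\,\psi_i(\xi),\qquad \rho_i:=s_i'/s_i .$$

**Lemma 1.** *For all $\xi,\xi'$ with positive slacks,*
$$p\,\mathcal B_{\psi_i}(\xi',\xi)\ge\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2\qquad\text{and}\qquad p\,\mathcal B_{\psi_i}(\xi',\xi)\ge w_i\big(\sqrt{\rho_i}-1\big)^2 .$$
*In particular $\psi_i$ is convex.*

*Proof.* Drop the index $i$. If $v=0$, then $w=0$ and $\nabla\psi(\xi)=0$, and both claims hold. Otherwise let $\sigma=\|v'\|/\|v\|$ and $\chi=\sqrt{w'/w}$, so that $\sigma^p=\chi^2\rho^{p-2}$. Since $v^Tv'\le\|v\|\|v'\|$,
$$p\,\mathcal B_\psi(\xi',\xi)\ge w\big(\chi^2+1+(p-2)\rho-p\sigma\big).$$
The arithmetic–geometric mean inequality for $p$ numbers gives both
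$$p\sigma\le2\chi+(p-2)\rho\qquad\text{and}\qquad p\sigma\le\chi^2+2\sqrt\rho+(p-3)\rho .$$
Substituting these proves the first and second claim, respectively. ∎

### 2.2 Expressions for the derivatives

Put
$$u_i:=\frac{v_i}{s_i},\qquad \gamma_i:=\|u_i\|^{p-2}\frac{s_i^2}{r_i^2},\qquad \omega_i:=\Big(1-\frac2p\Big)w_i+\frac1m .$$
Then $w_i=\gamma_i\|u_i\|^2$, and
$$\nabla_zF=\nabla q(z)-\sum_i\frac{\omega_i}{s_i}a_i,\qquad \nabla_ZF=QZ+\sum_i\frac{\gamma_i}{s_i}a_iu_i^T-\Pi^TE^{-T}.\tag{5}$$

For the choice (3), Assumption 1 gives $Q\succ0$. Hence $F$ tends to $+\infty$ at infinity and at the boundary of its domain, and it attains its minimum. Problem (4) then has a unique solution whenever $x\in\Pi(\operatorname{int}P)$.

By the implicit function theorem, $\Phi$ is differentiable. Its gradients $\nabla_x\Phi$ and $\nabla_E\Phi$ are the first $n$ rows of (5), evaluated at the solutions of (4). Each scenario contributes an additive term consisting of $n+n^2$ numbers.

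A *center* is a point $\xi$ with $\nabla F(\xi)=0$. Multiplying $\nabla_ZF=0$ on the left by $Z^T$, and then taking the trace, shows that every center satisfies
$$Z^TQZ+\sum_i\gamma_iu_iu_i^T=I,\qquad \sum_iw_i\le n,\qquad \sum_i\omega_i\le n+1 .\tag{6}$$
So the total weight depends only on the first-stage dimension.

We also record a consequence of (5) and the convexity of $q$. If $z'\in P$ and $\nabla_zF(\xi)^T(z'-z)=0$, then $q(z')\ge q(z)+\sum_i\omega_i(\rho_i-1)$. Since $\omega_i\ge1/m$, it follows that
$$q(z)+\frac1m\max_i\frac{s_i(z')}{s_i(z)}\le q(z')+\sum_i\omega_i .\tag{7}$$

## 3 Characteristics of the Barrier

### 3.1 Two-sided quadratic bounds

Let $\ell(\rho):=\rho-1-\ln\rho$. Since $\ln\rho\le2(\sqrt\rho-1)$,
$$\ell(\rho)\ge(\sqrt\rho-1)^2\ge\tfrac16\min\{(\rho-1)^2,1\}.\tag{8}$$

Let $\xi$ be a center. Let $\xi'$ be a point for which $E^{-1}E'$ has positive real eigenvalues $\mu_1,\dots,\mu_n$. By the polar decomposition, every $\xi'$ has a rotation with this property. Since $\nabla F(\xi)=0$,
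$$F(\xi')-F(\xi)=\mathcal B_{\hat q}(\xi',\xi)+\sum_i\mathcal B_{\psi_i}(\xi',\xi)+\frac1m\sum_i\ell(\rho_i)+\sum_{j=1}^n\ell(\mu_j).\tag{9}$$
All terms on the right are nonnegative, so centers are global minimizers.

Call a center *balanced* if
$$m2^{-p}\le(s_i/r_i)^2\le2^p/m\qquad\text{for all } i.$$
For $p$ of order $\ln m$, this asks only that the scales match the slacks to within a power of $m$.

**Lemma 2.** *At a balanced center, $\|u_i\|\le2$ and $\gamma_i\le4(w_i+1/m)$ for all $i$.*

*Proof.* By (6), $\|u_i\|^p=w_i(r_i/s_i)^2\le n2^p/m\le2^p$. If $\|u_i\|\ge\frac12$, then $\gamma_i\le4w_i$. Otherwise $\gamma_i\le2^{2-p}\cdot2^p/m=4/m$. ∎

**Theorem 1.** *Let $\xi=(z,Z)$ be a balanced center.*

*(i) If $\|(h,D)\|\le1/(8p)$, then $(z+Zh,\,Z(I+D))$ lies in the domain of $F$, and*
$$F\big(z+Zh,\,Z(I+D)\big)-F(\xi)\le6p\,\|(h,D)\|^2 .$$

*(ii) If $\xi'$ is as in (9) and $x'=x+Eh$, then*
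$$F(\xi')-F(\xi)\ge\frac{\min\{\|h\|^2,1\}}{32p}+\sum_{j=1}^n\ell(\mu_j).$$

The bound in (ii) holds whatever values the recourse variables of $\xi'$ take.

*Proof.* (i) Consider the segment $(z+\tau Zh,\ Z(I+\tau D))$ for $0\le\tau\le1$. Along it, the derivatives of the slack and of $v_i$ are the constants $\dot s_i=s_i\,u_i^Th$ and $\dot v_i=s_iD^Tu_i$. By Lemma 2 the slack stays above $(1-\frac1{4p})s_i$, so the segment lies in the domain. Moreover $\|u_i(\tau)\|\le\alpha\|u_i\|$, where
$$\alpha:=\frac{1+1/(8p)}{1-1/(4p)},\qquad \alpha^p\le\tfrac43e^{1/8}<2 .$$
Differentiating twice gives
$$
\frac{d^2\psi_i}{d\tau^2}\le\frac p{r_i^2}\|u_i(\tau)\|^{p-2}\big(\|\dot v_i\|+\|u_i(\tau)\|\,|\dot s_i|\big)^2
\le2p\gamma_i\big(\|D^Tu_i\|+2|u_i^Th|\big)^2
\le10p\gamma_i\big(\|D^Tu_i\|^2+(u_i^Th)^2\big).
$$
The second derivative of $\hat q$ is $h^TZ^TQZh+\operatorname{tr}(D^TZ^TQZD)$. By the identity in (6), the terms $\hat q$ and $\psi_i$ together contribute at most $10p\|(h,D)\|^2$.

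The logarithms of the slacks contribute at most $8\|h\|^2$, and $-\ln|\det E|$ contributes at most $2\|D\|^2$. So the second derivative of $F$ along the segment is at most $12p\|(h,D)\|^2$. The first derivative vanishes at $\tau=0$, and (i) follows.

(ii) Let $\Delta=z'-z$. By (8), (9), Lemma 1 and Lemma 2,
$$F(\xi')-F(\xi)-\sum_j\ell(\mu_j)\ge\frac{\Gamma}{4p},\qquad\text{where }\ \Gamma:=\Delta^TQ\Delta+\sum_i\gamma_i(\sqrt{\rho_i}-1)^2 .$$

For $|a|\le\frac12$ we have $(\sqrt\rho-1)^2\ge a(\rho-1)-2a^2$. Indeed, with $k=\sqrt\rho-1$, the difference of the two sides is
$$(1-a)k^2-2ak+2a^2\ge\tfrac12(k-2a)^2 .$$

Take $\zeta\in\mathbb R^n$ with $\|\zeta\|\le\frac14$, and apply this inequality with $a=u_i^T\zeta$. Also use $\Delta^TQ\Delta\ge\Delta^TQZ\zeta-2\zeta^TZ^TQZ\zeta$. Since $\rho_i-1=a_i^T\Delta/s_i$, we get
$$\Gamma\ge\Delta^T\Big(QZ+\sum_i\frac{\gamma_i}{s_i}a_iu_i^T\Big)\zeta-2\zeta^T\Big(Z^TQZ+\sum_i\gamma_iu_iu_i^T\Big)\zeta .$$
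By (5) the first bracket equals $\Pi^TE^{-T}$, and by (6) the second equals $I$. As $\Pi\Delta=Eh$, this says $\Gamma\ge h^T\zeta-2\|\zeta\|^2$. The choice $\zeta=h/(4\max\{1,\|h\|\})$ gives $\Gamma\ge\frac18\min\{\|h\|^2,1\}$. ∎

The proof did not use the block structure of (1). It therefore yields a barrier for any projection of a polytope. We record this result, although the algorithm uses Theorem 1 directly.

**Theorem 2.** *Let $P$ be any bounded polyhedron with $m$ constraints and a strictly feasible point, and let $X=\Pi P\subset\mathbb R^n$. Choose the scales so that $s_i\le r_i$ on $P$. Let $0<\sigma\le1$, and let $p\ge4$ satisfy $2^p\ge4m^5/\sigma^2$. With $q=0$, define*
$$V(x):=\min\{F(z,Z):\Pi z=x\},\qquad x\in\operatorname{int}X .$$
*Then $V$ is convex and tends to $+\infty$ at the boundary of $X$.*

*Suppose further that $x=\Pi z'$ for some $z'$ with $s_i(z')\ge\sigma r_i$ for all $i$, and let $E$ come from a minimizer at $x$. Then $V$ is differentiable at $x$, and:*

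*(i) $x+Eh\in X$ whenever $\|h\|\le\frac12$.*

*(ii) $\nabla V(x)^T(x''-x)\le n+1$ for all $x''\in X$, and $\|E^T\nabla V(x)\|^2\le8(n+1)$.*

*(iii) For $\|h\|\le1/(8p)$,*
$$\frac{\|h\|^2}{32p}\le V(x+Eh)-V(x)-\nabla V(x)^TEh\le6p\|h\|^2 .$$

*Proof.* The slacks are bounded and the $a_i$ span the space. So $\sum_i\psi_i-\ln|\det E|$ is bounded below and coercive in $Z$, uniformly in $z$. Hence the minimum is attained, and the logarithms of the slacks force $V\to+\infty$ at the boundary. By a rotation we may require $E\succ0$. On that set $F$ is convex, so $V$ is convex.

Let $\xi$ be a minimizer at $x$. Then $\nabla_ZF(\xi)=0$ and $\nabla_zF(\xi)=\Pi^T\lambda$ for some $\lambda\in\mathbb R^n$. Thus $\xi$ is a center for the linear function $q(z)=-\lambda^T\Pi z$. Since $q(z')=q(z)$, (6) and (7) give $s_i(z')/s_i\le m(n+1)\le2m^2$. Therefore $\sigma/(2m^2)\le s_i/r_i\le1$, and $\xi$ is balanced.

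Theorem 1 now gives (iii) with $\lambda$ in place of $\nabla V(x)$, which also shows that $\nabla V(x)=\lambda$. Lemma 2 gives (i).

For $z''\in P$ we have $\lambda^T(\Pi z''-x)=\sum_i\omega_i\big(1-s_i(z'')/s_i\big)\le n+1$. Finally, $\omega_i\le4\gamma_i+1/m$, so
$$(\lambda^TEh)^2=\Big(\sum_i\omega_iu_i^Th\Big)^2\le(n+1)\sum_i\omega_i(u_i^Th)^2\le8(n+1)\|h\|^2 .\qquad∎$$

Up to powers of $p$, these are the estimates that path following draws from a self-concordant barrier with parameter $n+1$. We do not claim a bound on the third derivative of $V$.

### 3.2 Dependence on the parameters

From now on $q$ has the form (3).

**Theorem 3.** *Let $0<\eta\le1/(8p)$. Let $F$ have parameters $(t,\kappa,r)$ and let $F^+$ have parameters $(e^\eta t,e^{-\eta}\kappa,r^+)$, where $|\ln(r_i^+/r_i)|\le(p-1)\eta/2$ for all $i$. Suppose that a center $\xi$ of $F$ satisfies $\kappa g(z)\le n+2$. Then for every $\xi'$ in the domain,*
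$$F^+(\xi')-\min F^+\le3\big(F(\xi')-\min F\big)+320\,np^2\eta^2 .$$

*Proof.* We have $e^{-\eta}F^+=F+\mathcal R$, where
$$\mathcal R=\varepsilon_0\,\kappa\hat g+\sum_i\varepsilon_i\psi_i+\varepsilon_*\Big(\frac1m\sum_i\ln s_i+\ln|\det E|\Big).$$
Each coefficient has the form $\pm(e^a-1)$ with $|a|\le p\eta$. So each is at most $\varepsilon:=2p\eta\le\frac14$ in absolute value. Rotate $\xi'$ so that (9) applies.

Let $\phi$ be $\kappa\hat g$ or one of the $\psi_i$, and put $k=\sqrt{\phi(\xi')}-\sqrt{\phi(\xi)}$. Then $k^2\le\mathcal B_\phi(\xi',\xi)$. For $\psi_i$ this is Lemma 1. For $\kappa\hat g$ it holds because $\kappa\hat g$ is the squared norm of an affine map. Hence
$$\varepsilon|\phi(\xi')-\phi(\xi)|\le\varepsilon k^2+2\varepsilon|k|\sqrt{\phi(\xi)}\le\tfrac12\mathcal B_\phi(\xi',\xi)+4\varepsilon^2\phi(\xi).$$

For the logarithmic terms, minimizing over $\rho$ shows that for $a>-1$,
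$$\ell(\rho)-a\ln\rho\ge a-(1+a)\ln(1+a)\ge-a^2 .$$
Taking $a=\pm2\varepsilon$ gives $\varepsilon|\ln\rho|\le\frac12\ell(\rho)+2\varepsilon^2$. We apply this to every $\rho_i$ and every $\mu_j$.

By (6) and the hypothesis, $\kappa\hat g(\xi)\le\frac32n+2$ and $\sum_i\psi_i(\xi)\le n/4$. Adding the estimates and using (9), we obtain
$$|\mathcal R(\xi')-\mathcal R(\xi)|\le\tfrac12\big(F(\xi')-F(\xi)\big)+20n\varepsilon^2 .$$
This holds for all $\xi'$. It therefore gives both
$$\min(F+\mathcal R)\ge(F+\mathcal R)(\xi)-20n\varepsilon^2$$
and
$$(F+\mathcal R)(\xi')\le(F+\mathcal R)(\xi)+\tfrac32\big(F(\xi')-F(\xi)\big)+20n\varepsilon^2 .$$
Subtract the first from the second and multiply by $e^\eta\le2$. ∎

## 4 A Volumetric Barrier Algorithm for SQPs

We fix the following constants, which we have not tried to optimize:
$$p:=\lceil18+9\log_2m\rceil,\qquad \delta:=\frac1{16000\,p^3},\qquad \eta:=\frac1{3000\,p^{5/2}\sqrt n},\qquad J:=\lceil320p^2\ln(2560p^2)\rceil .$$

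At the start, $\kappa$ is so large that the center lies next to $z^0$. The algorithm then raises $t$ and lowers $\kappa$ geometrically. After each change it recenters by $J$ gradient steps, taken in the coordinates of the current ellipsoid. Each scenario stores and updates its own scales $r_i$.

---

**Algorithm 1.** Volumetric barrier decomposition for Problem (1)

**Require:** $z^0,R,M$ as in Assumption 2, and $0<\epsilon\le M$.

1. Set $\kappa:=3n/\delta$, $\ t:=1/(\kappa mR^2M)$, $\ r:=s^0$ and $x:=\Pi z^0$. Set $E:=S^{-1/2}$, where $S$ is the Schur complement of $Q=\nabla^2(tf+\kappa g)$ onto the first-stage variables.
2. Set $(h,N):=(0,I)$ and repeat $J$ times:
   - Solve (4) for $k=1,\dots,K$ at the point $(x+Eh,\,EN)$, and form $\nabla_x\Phi$ and $\nabla_E\Phi$ there.
   - Set $h:=h-\frac1{16p}E^T\nabla_x\Phi$ and $N:=N-\frac1{16p}\operatorname{sym}(E^T\nabla_E\Phi)$.
3. Set $(x,E):=(x+Eh,\,EN)$. Solve (4) for $k=1,\dots,K$ at this point, and call the resulting pair $\tilde\xi=(\tilde z,\tilde Z)$.
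4. If $t\ge9n/\epsilon$, return $\tilde z$.
5. Set $r_i:=r_i^{1-\eta}s_i(\tilde z)^\eta$ for all $i$, $\ t:=e^\eta t$ and $\kappa:=e^{-\eta}\kappa$. Go to step 2.

---

The matrix $S$ is the sum of a first-stage term and one $n\times n$ matrix from each scenario. Step 1 therefore costs one round.

## 5 Complexity Analysis

Adding a constant to $f$ does not affect the algorithm, so we assume $f(z^{\rm opt})=0$. Then $q\ge0$ on $P$.

The product $t\kappa$ always equals $1/(mR^2M)$. Testing $q$ at $z^0$ and at $z^{\rm opt}$ gives
$$\min_Pq\le\min\{tM,\ \kappa mR^2\}\le1 .$$
By (6) and (7), every center for the current parameters therefore satisfies
$$q(z)\le n+2,\tag{10}$$
whether or not it is balanced.

### 5.1 Complexity of recentering

**Lemma 3.** *After step 1, $\Phi(x,E)-\min F\le\delta$.*

*Proof.* Write
$$F=\Big[q(z)-\frac1m\sum_i\ln s_i\Big]+\Big[\tfrac12\operatorname{tr}(Z^TQZ)-\ln|\det E|\Big]+\sum_i\psi_i .$$

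Let $z$ be strictly feasible and put $\rho_i=s_i(z)/s_i^0$. The first bracket at $z^0$ exceeds its value at $z$ by at most
$$tM+\sum_i\Big(\frac{\rho_i-1}m-\frac\kappa2(\rho_i-1)^2\Big)\le\frac2\kappa .$$

For fixed $E$, the minimum of $\operatorname{tr}(Z^TQZ)$ is $\operatorname{tr}(E^TSE)$. So the second bracket is minimized by a matrix $Z^0$ with top block $S^{-1/2}$ and $\operatorname{tr}((Z^0)^TQZ^0)=n$.

At $(z^0,Z^0)$ this gives $\kappa\sum_i\|u_i\|^2\le n$. Since $r=s^0$, we get $\sum_i\psi_i\le\sum_i\|u_i\|^p\le n/\kappa$. The $\psi_i$ are nonnegative everywhere, so $F(z^0,Z^0)-\min F\le3n/\kappa=\delta$. ∎

**Lemma 4.** *Suppose that step 2 begins with $\Phi(x,E)-\min F\le\delta$ and that $F$ has a balanced center. Then steps 2 and 3 are well defined, and $F(\tilde\xi)-\min F\le\delta/8$.*

*Proof.* For $\theta=(h,N)$ with $N\succ0$, put
$$\varphi(\theta):=\Phi(x+Eh,EN)-\min F .$$
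This function is convex, and step 2 is gradient descent on it. Rotate the center so that its first-stage part is $(x+Eh^*,EN^*)$ with $N^*\succ0$, and let $\theta^*=(h^*,N^*)$.

We have $\varphi(0,I)\le\delta$. By Theorem 1(ii) and (8), the eigenvalues of $N^*$ lie in $[0.9,1.1]$.

In the coordinates of Theorem 1, the point $\theta$ has displacements $(N^*)^{-1}(h-h^*)$ and $D=(N^*)^{-1}(N-N^*)$. The numbers $\mu_j-1$ are the eigenvalues of $(N^*)^{-1/2}(N-N^*)(N^*)^{-1/2}$. Theorem 1 and (8) therefore give
$$\varphi(\theta)\le8p\|\theta-\theta^*\|^2\quad\text{if }\ \|\theta-\theta^*\|\le\frac1{10p},\tag{11}$$
$$\varphi(\theta)\ge\frac1{40p}\min\{\|\theta-\theta^*\|^2,1\}.\tag{12}$$
The ball in (11) lies in the domain of $\varphi$. By (12), the starting point $(0,I)$ is within $1/(20p)$ of $\theta^*$.

Now let $d=\theta-\theta^*$ satisfy $\|d\|\le1/(20p)$, and let $G=\nabla\varphi(\theta)$. By convexity and (11),
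$$8p\|\zeta\|^2\ge\varphi(\theta^*+\zeta)\ge\varphi(\theta)+\langle G,\zeta-d\rangle\qquad\text{whenever }\|\zeta\|\le\frac1{10p}.$$
Taking $\zeta$ of length $2\|d\|$ in the direction of $G$ shows that $\|G\|\le32p\|d\|$. So $\zeta=G/(16p)$ is admissible, and it gives
$$\langle G,d\rangle\ge\varphi(\theta)+\frac{\|G\|^2}{32p}.$$
Using this and (12),
$$\Big\|d-\frac G{16p}\Big\|^2\le\|d\|^2-\frac{\varphi(\theta)}{8p}\le\Big(1-\frac1{320p^2}\Big)\|d\|^2 .$$
Thus all iterates stay within $1/(20p)$ of $\theta^*$. After $J$ steps, (11) gives
$$\varphi\le8p\cdot\frac1{2560p^2}\cdot\frac1{400p^2}=\frac\delta8 .\qquad∎$$

The proof of Lemma 4 says nothing about individual recourse slacks. The following crude control of them is all we need.

**Lemma 5.** *In the situation of Lemma 4, let $\xi=(z,Z)$ be the balanced center. Then $q(\tilde z)\le9n$, and for all $i$,*
$$\big|\ln\big(s_i(\tilde z)/s_i(z)\big)\big|\le\ln(18m^2).$$

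*Proof.* Write $\Pi\tilde z=\Pi(z+Zh)$ and put $\bar z=z+Zh$. Theorem 1(ii) gives $\|h\|\le\frac14$, so $s_i(\bar z)\ge s_i(z)/2$ by Lemma 2. By (5), (6) and (10),
$$q(\bar z)=q(z)+\sum_i\omega_iu_i^Th+\tfrac12h^TZ^TQZh\le(n+2)+\tfrac12(n+1)+\tfrac12\le5n .$$

By (9) and Lemma 1, $\sum_i(\sqrt{\tilde w_i}-\sqrt{w_i})^2\le p\delta$. Hence $\sum_i\tilde\omega_i\le2n+2p\delta+1\le4n$.

The point $\tilde\xi$ minimizes $F$ over the recourse variables, and $\bar z-\tilde z$ has zero first-stage part. So (7) applies at $\tilde\xi$ with $z'=\bar z$. It gives $q(\tilde z)\le9n$ and
$$\frac{s_i(z)}{s_i(\tilde z)}\le\frac{2s_i(\bar z)}{s_i(\tilde z)}\le18mn\le 18m^2 .$$
Finally, (7) at $\xi$ with $z'=\tilde z$ gives $s_i(\tilde z)/s_i(z)\le m(10n+1)\le11m^2$. ∎

### 5.2 Complexity of the whole algorithm

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le M$, and let the subproblems (4) be solved exactly. Then Algorithm 1 returns a strictly feasible point $\tilde z$ with $f(\tilde z)-f(z^{\rm opt})\le\epsilon$ after*
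$$O\Big(\sqrt n\,\ln^5m\,\ln\frac{mRM}{\epsilon}\Big)$$
*rounds. The implied constant is absolute.*

*Proof.* Number the passes through steps 2–5 by $j=0,1,\dots$. Let $q_j$ and $r^j$ be the quadratic and the scales in pass $j$. Let $z_j$ be the $z$-part of a center in that pass, and let $\tilde z_j$ be the point found in step 3.

We first compare centers, in the manner of the near-monotonicity property of the central path [14]. On $P$ we have $q_j\le e^{\eta|j-l|}q_l$. Applying (7) at $z_j$ with $z'=z_l$, and using (10), we get
$$\frac{s_i(z_l)}{s_i(z_j)}\le m\big(e^{\eta|j-l|}(n+2)+n+1\big)\le5m^2e^{\eta|j-l|}.\tag{13}$$
This holds for any two passes and any scales. Also, (10) gives $g(z_0)\le\delta$, so $s_i^0$ and $s_i(z_0)$ agree to within a factor of 2.

We now prove by induction that at the start of pass $j$,
$$\Phi(x,E)-\min F\le\delta\qquad\text{and}\qquad\big|\ln\big(s_i(z_j)/r_i^j\big)\big|\le\ln(245m^4)\ \text{ for all } i.\tag{14}$$
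Since $2^p\ge2^{18}m^9$, the second statement implies that the center is balanced. For $j=0$, (14) follows from Lemma 3 and the previous paragraph.

Let $j\ge1$, and suppose that (14) holds in all earlier passes. Then Lemmas 4 and 5 apply to those passes. For the update made in pass $j-1$ they give
$$\big|\ln(r_i^j/r_i^{j-1})\big|=\eta\,\big|\ln\big(s_i(\tilde z_{j-1})/r_i^{j-1}\big)\big|\le\eta\ln(4410m^6)\le\frac{(p-1)\eta}2 .$$
By (10), Theorem 3 applies to the point $\tilde\xi$ of pass $j-1$. So at the start of pass $j$,
$$\Phi(x,E)-\min F\le\frac{3\delta}8+320np^2\eta^2\le\delta .$$

For the second statement of (14), unroll step 5:
$$\ln r_i^j=(1-\eta)^j\ln s_i^0+\sum_{l=0}^{j-1}\eta(1-\eta)^{j-1-l}\ln s_i(\tilde z_l).$$
This is a convex combination. Assign the index $l=0$ to its first term as well. By Lemma 5 and (13), a logarithm with index $l$ differs from $\ln s_i(z_j)$ by at most
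$$\ln(90m^4)+\eta(j-l).$$
Under the weights of the combination, the lag $j-l$ is a geometric variable of mean $1/\eta$, truncated at $j$. So the weighted average of $\eta(j-l)$ is at most 1. As $90e<245$, this proves (14).

Hence every pass is well defined, and Lemma 5 applies to each of them. At termination,
$$f(\tilde z)\le q(\tilde z)/t\le9n/t\le\epsilon .$$

The parameter $t$ starts at $\delta/(3nmR^2M)$ and grows by the factor $e^\eta$ in each pass. So the number of passes is $O\big(\sqrt n\,p^{5/2}\ln(mRM/\epsilon)\big)$. Each pass takes $J+1=O(p^2\ln p)$ rounds, and $p=O(\ln m)$. ∎

## 6 Concluding Remarks

Up to logarithmic factors, the number of decomposition rounds needed for Problem (1) is at most the square root of the first-stage dimension. The scenarios enter the bound only through $\ln m$. The proof is therefore unchanged if their sizes differ, or if each of them is the extensive form of all later stages of a multistage program.

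Several questions remain open here. We have assumed exact subproblem solutions and have not analysed bit complexity. We do not know whether $\sqrt n$ is optimal for methods that, like ours, use the explicit description of each scenario. Theorem 2 gives two-sided quadratic bounds, with $p$ depending logarithmically on the slack margin $\sigma$, and not self-concordance in the sense of [10]. Finally, an extension to semidefinite recourse would need a matrix analogue of Lemma 1, which we do not have.
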